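\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Approximating the Optimal Two-Qubit Gate Count\\ on Lattices and Vertex-Transitive Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest neighbour compliance problem (NNCP) asks for the cheapest way to insert SWAP gates into a quantum circuit so that all gates act on adjacent locations of a coupling graph. Symmetry reduction solves it in polynomial time when the automorphism group of this graph has polynomial index in the symmetric group, a condition that lattices do not meet. We show that far less symmetry suffices for near-optimal solutions, where the cost is the total number of two-qubit gates, SWAP gates included. We give a randomized polynomial time algorithm with approximation ratio $O(q\log^2 n)$ on every connected coupling graph with $n$ vertices and $q$ vertex orbits. On square grids, square heavy-hex patches and all other families with uniform polynomial growth of degree greater than one, the ratio is $O(\log n)$. No spare qubits are needed. With one more factor $\log n$, the guarantees also hold against the best reordering of gates that act on disjoint qubits. The dependence on $q$ is essentially optimal. In particular, approximation within $n^{1-\varepsilon}$ is $\mathcal{NP}$-hard even on graphs with $(n!)^{1-\varepsilon}$ automorphisms. As a byproduct, the largest possible advantage of one vertex-transitive architecture over another of the same order is determined, up to a factor $O(\log^2 n)$, by the sizes of their balls.
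\end{abstract}

\section{Introduction}

On many quantum processors a two-qubit gate is available only for those pairs of locations that form an edge of a fixed coupling graph. A compiler therefore chooses an initial position for each qubit and inserts SWAP gates that bring interacting qubits together. Every additional gate adds noise, so the compiled circuit should be as small as possible. This task is known as qubit routing or as the nearest neighbour compliance problem (NNCP). It is $\mathcal{NP}$-hard already on paths~\cite{Ito} and on induced subgraphs of the grid~\cite{Zhu}. In practice it is solved by heuristics, see e.g.,~\cite{Li}.

The NNCP can be solved exactly as a shortest path problem over all $n!$ qubit orders~\cite{Matsuo}. De Meijer, Gijswijt and Sotirov~\cite{MGS} reduce this model by the automorphism group of the coupling graph~$G$. They obtain a polynomial time algorithm whenever $|\Aut(G)|=\Omega((n-b)!)$ for a constant $b$, which covers stars and bicliques with one side of fixed size, and they ask about other architectures with a large symmetry group. For a torus or a grid, the reduced model still has $n!/\mathrm{poly}(n)$ states. It is natural to ask whether weaker symmetry still allows provably good circuits in polynomial time, and which property of the group is the relevant one.

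Approximation guarantees are known for the path. Up to constant factors, minimizing the number of two-qubit gates on a path is the offline dynamic minimum linear arrangement problem. Olver et al.~\cite{Olver} approximate this problem within $O(\log^2 n)$. Bienkowski and Even~\cite{BE} obtain $O(\log n\log\log n)$ from a spreading metric on a time-expanded graph, and further progress is made in~\cite{DMLA}. For the static problem of arranging a graph on a grid, the spreading metrics of Even et al.~\cite{ENRS} and the tree embeddings of Fakcharoenphol et al.~\cite{FRT} give the ratio $O(\log n)$, see Rotter and Vygen~\cite{RV}. Self-adjusting grids have been analysed for requests drawn from a product distribution~\cite{Avin}. For arbitrary circuits on the square grid, we are not aware of a published ratio better than the trivial $O(\sqrt n)$.

The difficulty is that all locations may be occupied. On a path, a qubit that passes $\ell$ others shifts each of them by one position, which preserves their order and costs no more than the journey itself. On a grid, the corresponding journey should cost only $O(\sqrt{\ell})$. Shifting $\ell$ qubits is then too expensive, while simply exchanging two qubits separates one of them from the qubits with which it interacts.

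\subsection*{Main results and outline}

We measure a compiled circuit by its \emph{size}, the number of its two-qubit gates including the SWAP gates. This objective has the same optimal solutions as the number of SWAP gates, which itself admits no finite approximation ratio on grids unless $\mathcal P=\mathcal{NP}$, see Remark~\ref{Rem:objective}.

Our main result, Theorem~\ref{Thm:main}, is a randomized polynomial time algorithm whose expected size is $O(q\log^2 n)$ times the optimum, where $q$ is the number of orbits of $\Aut(G)$ on the vertices. Thus every vertex-transitive architecture admits an $O(\log^2 n)$-approximation. On families in which all balls of radius $\rho$ have $\Theta(\rho^D)$ vertices for a fixed $D>1$, such as square grids and square heavy-hex patches, the ratio is $O(\log n)$. This is the ratio that~\cite{RV} gives for the static problem. The algorithm keeps the gates in their given order. At the cost of one more factor $\log n$, it also competes with compilers that reorder gates on disjoint qubits.

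Theorem~\ref{Thm:hard} shows that $q$ cannot be replaced by $q^{1-\varepsilon}$ under standard complexity assumptions, even if the group has order at least $(n!)^{1-\varepsilon}$. Hence few orbits suffice for a good approximation, whereas a group of this very large order does not. Theorem~\ref{Thm:compare} compares two vertex-transitive architectures circuit by circuit in terms of their growth.

The algorithm has three steps. We solve a linear program of spreading type, turn its solution into a list of the qubits that changes over time, and maintain this list on the coupling graph. The first two steps adapt~\cite{ENRS,FRT,RV,BE}. The main technical contribution is the third step, Theorem~\ref{Thm:list}, which holds on every connected graph and uses no empty locations. It builds on rotated lists and tiered vectors~\cite{Frederickson,GK,Bille}, which we give random offsets. On graphs of fast growth we combine them with redundant counters~\cite{CK} and buddy allocation~\cite{Knowlton}.

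Section~\ref{Sec:NNCP} defines the problem and the growth functions of a coupling graph. Section~\ref{Sec:LP} presents the relaxation, and Section~\ref{Sec:list} shows how to maintain a list. These are combined in Section~\ref{Sec:alg}. Section~\ref{Sec:special} treats special coupling graphs and contains the hardness result.

\subsection*{Notation}

Throughout, $G=(L,E)$ is a connected graph on $n\ge2$ vertices, called locations, and $d$ is its shortest path metric. Balls and diameters of subsets of $L$ refer to $d$. Logarithms have base two. An ultrametric is a metric $z$ with $z(a,c)\le\max\{z(a,b),z(b,c)\}$ for all $a,b,c$. Any two balls of an ultrametric are disjoint or nested.

\section{Nearest neighbour compliance problem}\label{Sec:NNCP}

In this section we fix the objective and introduce the parameters of $G$ on which our bounds depend.

\subsection{The size of a realization}

Single-qubit gates impose no constraints and are omitted. A circuit $\Gamma=(Q,C)$ consists of a set $Q$ of $n$ qubits and a sequence $C=(g^1,\dots,g^m)$ of $m\ge1$ gates, each a pair of distinct qubits. Qubits may be idle. A qubit order is a bijection between $L$ and $Q$, and a SWAP gate exchanges the qubits on the two ends of an edge of $G$.

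\begin{definition}
A realization of $\Gamma$ on $G$ consists of an initial qubit order and a sequence of SWAP gates, interleaved with $g^1,\dots,g^m$ in this order, such that the qubits of each $g^k$ are adjacent when $g^k$ is applied. Its size is $m$ plus the number of SWAP gates. The minimum size is denoted by $\OPT(\Gamma,G)$.
\end{definition}

\begin{remark}\label{Rem:objective}
We have $\OPT(\Gamma,G)=m$ if and only if the gates form a graph that is isomorphic to a subgraph of $G$. Deciding whether a tree is a subgraph of the square grid is $\mathcal{NP}$-complete~\cite{BC}. Hence it is $\mathcal{NP}$-hard to approximate the number of SWAP gates alone within any factor on grids. For the size, the ratio $\diam(G)$ is obtained by routing each gate along a shortest path.
\end{remark}

A \emph{reordering} of $\Gamma$ is a circuit obtained by permuting $C$ such that any two gates with a common qubit keep their relative order. We write $\OPT^*(\Gamma,G)$ for the minimum of $\OPT(\Gamma',G)$ over all reorderings $\Gamma'$.

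\subsection{Growth and orbits}

For an integer $j\ge1$, let $r(j)$ be the least radius such that \emph{some} ball of this radius has at least $\min\{j+1,n\}$ locations. Let $R(j)$ be the least radius such that \emph{every} ball of this radius does. Both functions are nondecreasing. We have $1\le r(j)\le R(j)\le j$, and $R(j)=\diam(G)$ for $j\ge n-1$. Put
\[
\kappa:=\max_{j\ge1}\,R(j)/r(j).
\]

\begin{lemma}\label{Lem:growth}
\begin{enumerate}
\item[(i)] For all positive integers $t$ and $j$, we have $R(tj)\le 3tR(j)$. Consequently, $R(J)/J\le 6R(j)/j$ for $J\ge j$, and $\sum_{j=1}^{\ell}R(j)\ge \ell R(\ell)/12$.
\item[(ii)] If $\Aut(G)$ has $q$ orbits on $L$, then $\kappa\le q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $j+1<n$. Let $\rho=R(j)$ and $v\in L$, and suppose that the ball of radius $3t\rho$ around $v$ is not all of $L$. Take a shortest path from $v$ that leaves this ball. Its vertices at distances $0,2\rho+1,\dots,(t-1)(2\rho+1)$ from $v$ are the centres of $t$ disjoint balls of radius $\rho$ inside the large ball. Hence the large ball has at least $t(j+1)\ge tj+1$ locations. The second inequality follows with $t=\lceil J/j\rceil\le 2J/j$. The third follows by summing $R(j)\ge jR(\ell)/(6\ell)$.

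(ii) Let $O$ be the orbit of the centre of a ball that attains $r(j)$. The function $v\mapsto d(v,O)$ is constant on orbits and takes every integer value between $0$ and its maximum. This maximum is therefore at most $q-1$, and $R(j)\le r(j)+q-1\le q\,r(j)$.
\end{proof}

\begin{definition}\label{Def:dim}
A family of connected graphs has dimension $D$ if there is a constant $c$ such that each member satisfies $c^{-1}j^{1/D}\le r(j)\le R(j)\le c\,j^{1/D}$ for $1\le j\le n$.
\end{definition}

This holds if all balls of radius $\rho$, with $1\le\rho\le\diam(G)$, have $\Theta(\rho^D)$ locations. It implies $\kappa\le c^2$. In statements about such a family, implicit constants may depend on $c$ and $D$.

\section{A spreading relaxation}\label{Sec:LP}

In this section we introduce a linear program that depends on $G$ only through the function $R$. We show that its value yields lower bounds on $\OPT$ and $\OPT^*$.

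\subsection{Formulation}

The gates acting on a qubit cut its wire into \emph{segments}. Let $W$ be the set of all $n+2m$ segments. For $0\le k\le m$, let $W_k$ be the set of the $n$ segments that are present after the first $k$ gates. A gate $\{u,v\}$ has incoming segments $u^-,v^-$ and outgoing segments $u^+,v^+$. With this gate we associate the three \emph{links}
\[
\{u^-,v^-\},\qquad \{u^-,u^+\},\qquad \{v^-,v^+\}.
\]
Let $F$ be the set of all $3m$ links. Each segment lies in at most three links. We denote by $\LP(\Gamma,G)$ the optimal value of
\begin{align}\tag{SLP}\label{Prob:SLP}
\begin{aligned}
\min\quad&\sum_{e\in F}x(e)\\
\text{s.t.}\quad& x\text{ is a metric on }W\text{ with }x(w,w')\ge1\text{ for }w\ne w',\\
&\sum_{w'\in S}x(w,w')\ge\sum_{j=1}^{|S|}R(j)\qquad\forall\,0\le k\le m,\ w\in W_k,\ S\subseteq W_k\setminus\{w\}.
\end{aligned}
\end{align}
The last constraints can be separated by sorting the distances from $w$, so \eqref{Prob:SLP} is solvable in polynomial time. They hold whenever, for each $j$, the $j$th nearest segment to $w$ in $W_k\setminus\{w\}$ is at distance at least $R(j)$.

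\begin{theorem}\label{Thm:relax}
$\LP(\Gamma,G)\le 6\kappa\OPT(\Gamma,G)$.
\end{theorem}

\begin{proof}
In an optimal realization, let $s_w$ be the number of SWAP gates in which segment $w$ takes part. Give the link $\{w,w'\}$ the length $1+s_w+s_{w'}$. The total length is at most $3m+3\sum_w s_w\le6\OPT(\Gamma,G)$. Let $y$ be the resulting shortest path distance in $(W,F)$, possibly infinite.

The locations visited by $w$ have mutual distances at most $s_w$, and two linked segments visit equal or adjacent locations. Hence, for $w\ne w'$, every location visited by $w$ is within distance $y(w,w')$ of every location visited by $w'$. At some moment the segments of $W_k$ occupy $n$ distinct locations. Thus the $j$th nearest segment to $w$ in $W_k\setminus\{w\}$ has $y$-distance at least $r(j)\ge R(j)/\kappa$. It follows that $x=\kappa\min\{n,y\}$ is feasible.
\end{proof}

\subsection{Reordered circuits}

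We use the following embedding theorem here and again in Section~\ref{Sec:alg}.

\begin{theorem}[\cite{FRT}]\label{Thm:FRT}
Given a metric $x$ on $N\ge2$ points, one can sample in polynomial time an ultrametric $z$ on these points such that $z\ge x$ always, and $\mathbb E\,z(a,b)=O(\log N)\,x(a,b)$ for all $a,b$.
\end{theorem}

A reordering has the same segments and links as $\Gamma$, but different sets $W_k$. We therefore construct a metric whose balls meet few qubits over the whole duration of the circuit. The division into epochs below is modelled on the argument of Hong and Kung~\cite{HK} for input/output complexity.

\begin{theorem}\label{Thm:reorder}
$\LP(\Gamma,G)=O(\kappa\log n)\OPT^*(\Gamma,G)$.
\end{theorem}

\begin{proof}
Fix a realization of a reordering that has size $\OPT^*(\Gamma,G)$. For an ultrametric $z$ on $L$, let $Z$ be the sum, over all gates and SWAP gates of this realization, of the $z$-distance between their two locations. By Theorem~\ref{Thm:FRT} we can choose $z\ge d$ with $Z=O(\log n)\OPT^*(\Gamma,G)$.

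For $i\ge0$, the \emph{$i$-cells} are the classes of the equivalence relation $z(a,b)\le2^i$. Let $b_i$ be the number of gates and SWAP gates that join different $i$-cells. Then $\sum_i2^ib_i\le2Z$. For each $i$-cell $U$ we divide time into \emph{epochs}: a new epoch begins directly after every $|U|$th SWAP gate with exactly one location in $U$. At most $2|U|$ qubits visit $U$ during one epoch.

Call a segment \emph{$i$-broken} if it changes its $i$-cell, or if it is in an $i$-cell when a new epoch of that cell begins. Each of the two causes accounts for at most $2b_i$ segments. Call a link \emph{$i$-cut} if it contains an $i$-broken segment or if its segments lie in different $i$-cells. There are at most $3\cdot4b_i+b_i=13b_i$ such links. Give each link $e$ the length
\[
1+\sum_{i\,:\,e\text{ is $i$-cut}}2^i .
\]
The total length is at most $3m+26Z$. Let $y$ be the resulting shortest path distance in $(W,F)$.

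Let $W_k$ be defined by the original order of $\Gamma$, and let $w\in W_k$. Suppose that $j\ge1$ other segments of $W_k$ are within $y$-distance $t$ of $w$. Then $t\ge1$, and we choose $i$ with $t<2^i\le2t$. These segments are connected to $w$ by paths without $i$-cut links. The two segments of a link that is not $i$-cut stay in the same $i$-cell during the same epoch. So all $j+1$ segments lie in one $i$-cell $U$ during one epoch. They belong to distinct qubits, and hence $|U|\ge\lfloor j/2\rfloor+1$.

The set $U$ has diameter at most $2t$. For $j\ge2$, Lemma~\ref{Lem:growth} now gives
\[
R(j)\le 9R(\lfloor j/2\rfloor)\le9\kappa\,r(\lfloor j/2\rfloor)\le18\kappa t,
\]
and $R(1)\le18\kappa t$ is trivial. Thus $x=18\kappa\min\{n,y\}$ is feasible.
\end{proof}

\section{Maintaining a list on a coupling graph}\label{Sec:list}

Consider a cyclic list of $M$ qubits, and call its positions \emph{places}. A \emph{stretch of span $\ell$} consists of $\ell+1$ consecutive places, where $1\le\ell<M$. There are two operations on a stretch. A \emph{move} takes the qubit at one end to the other end and shifts the remaining qubits of the stretch by one place. A \emph{query} asks for a gate on the qubits at the two ends. In this section we prove that an operation of span $\ell$ can be performed at a cost close to $R(\ell)$.

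\begin{theorem}\label{Thm:list}
Let $G$ be connected. Given a cyclic list of $Q$ and a sequence of operations with spans $\ell_1,\ell_2,\dots$, one can compute in randomized polynomial time a realization of the queries on $G$ in which the expected number of SWAP gates is
\[
O\Big(\Lambda\sum_tR(\ell_t)\Big).
\]
Here $\Lambda=\log n$ in general, and $\Lambda=1$ on every family of dimension $D>1$.
\end{theorem}

Section~\ref{Subsec:blocks} divides $G$ into nested blocks of prescribed sizes. Section~\ref{Subsec:stores} defines a recursive structure on these blocks, and Section~\ref{Subsec:analysis} bounds its cost.

\subsection{Blocks}\label{Subsec:blocks}

Let $A:=32$, and let $h$ be the least positive integer with $\diam(G)\le A^h$. Put $K_0:=1$. For $0<i<h$, let $K_i$ be the largest power of two with $R(2K_i)\le A^i$. It exists because $R(2)\le A^i<\diam(G)$. For $0\le i<h$ we have
\begin{equation}\label{Eq:K}
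2K_i\le n\qquad\text{and}\qquad R(K_i)\le A^i\le R(4K_i)\le12R(K_i).
\end{equation}
For $0<i<h$ this gives $R(4K_{i-1})\le12A^{i-1}\le A^i$, and therefore $K_i\ge2K_{i-1}$.

Suppose that the locations are numbered $0,\dots,n-1$. For $i<h$, the \emph{$i$-blocks} are obtained by cutting $[0,n)$ from the left into intervals of length $K_i$ and joining the remainder to the last interval. The only $h$-block is $[0,n)$.

\begin{lemma}\label{Lem:blocks}
In polynomial time, the locations can be numbered such that every $i$-block has diameter at most $28A^i$.
\end{lemma}

\begin{proof}
The claim is clear for $i=h$. Fix $v_0\in L$. We construct partitions $\mathcal P_0,\dots,\mathcal P_{h-1}$ of $L$, each coarser than the previous one, such that the parts of $\mathcal P_i$ have diameter at most $28A^i$. The \emph{special} part, which contains $v_0$, will have size $K_i+(n\bmod K_i)$, and all other parts size $K_i$. Let $\mathcal P_0$ consist of singletons.

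Suppose that $\mathcal P_{i-1}$ is given. Its parts have diameter at most $A^i$. Choose a maximal set of \emph{centres} that contains $v_0$ and has pairwise distances greater than $4A^i$. Assign each location to a nearest centre, which is at distance at most $4A^i$. Choose a representative in each part, taking $v_0$ in the special part, and let the part be \emph{owned} by the centre to which its representative is assigned. A part that meets the ball of radius $A^i$ around a centre has its representative within distance $2A^i$, and so it is owned by this centre. Hence the parts owned by any centre have total size greater than $2K_i$.

Join two centres if an edge of $G$ connects locations assigned to them. Joined centres are at distance at most $9A^i$, and the resulting graph is connected. Take a spanning tree rooted at $v_0$ and process it from the leaves upwards. A centre other than $v_0$ holds the parts that it owns and those received from its children. It hands fewer than $K_i/K_{i-1}$ of \emph{its own} parts to its parent, such that the number of parts left is divisible by $K_i/K_{i-1}$. It unites the remaining parts into sets of size $K_i$.

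The root is left with a total size that exceeds $2K_i$ and is congruent to $n$ modulo $K_i$. It adds parts to the special part until this has size $K_i+(n\bmod K_i)$, and unites the rest into sets of size $K_i$. This defines $\mathcal P_i$. Each new part lies within distance $9A^i+4A^i+A^i=14A^i$ of the centre that formed it.

Finally, order the parts of $\mathcal P_{h-1}$ and refine this order recursively, always placing the special part last. In the resulting numbering, the parts of $\mathcal P_i$ are the $i$-blocks.
\end{proof}

We fix this numbering. An interval $[ts,(t+1)s)\subseteq[0,n)$ is \emph{dyadic} if $t$ is an integer and $s$ is a power of two. An \emph{$i$-interval} is an $i$-block or, if $i<h$, a dyadic interval of length at most $K_i$. Every $i$-interval is contained in an $i$-block.

\subsection{Stores}\label{Subsec:stores}

An \emph{$i$-store} occupies an $i$-interval $I$. It holds one qubit on each location of $I$ and performs operations on a cyclic list of these qubits. It acts in \emph{steps}. A step exchanges two qubits in $I$ or applies a gate to them. By moving along a shortest path of $G$ and back, a step takes at most $56A^i$ SWAP gates and returns all other qubits to their locations. Any permutation of $s$ qubits takes at most $s$ steps.

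A $0$-store holds one qubit and has nothing to do. Now let $i\ge1$, and write $M:=|I|$ and $K:=K_{i-1}$. If $M<2K$, then $I$ is dyadic of length at most $K$, and we let the $i$-store be the $(i-1)$-store on $I$.

Assume from now on that $M\ge2K$. Then $I$ starts at a multiple of $K$. The store cuts its list into at least two \emph{pieces} of consecutive places. Each piece is held by an $(i-1)$-store, called a \emph{child}, whose list is the piece closed up to a cycle. The intervals of the children partition $I$. Every child uses fresh random bits when it is created.

We use two conventions. First, a qubit of a store may be replaced by another one, which takes over its location and its place. For the store and its descendants this is only a renaming. Second, the rules of a store will refer only to $i$, to $M$ and to positions relative to the left end of $I$. Thus a store on a dyadic interval may be translated to another dyadic interval of the same length.

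A \emph{boundary} is a pair of consecutive places in different pieces. The next lemma is the shifting procedure of tiered vectors~\cite{GK,Bille}.

\begin{lemma}\label{Lem:shift}
Consider an operation of span $\ell$ whose stretch contains $t$ boundaries. If $t=0$, it can be passed to one child as an operation of span $\ell$. If $t\ge1$, it can be performed with at most $t$ steps and at most two moves in children, each of span at most $\ell$. In both cases the pieces keep their places.
\end{lemma}

\begin{proof}
The case $t=0$ is clear, and a query with $t\ge1$ takes one step. By symmetry, it remains to consider a forward move of a qubit $u$. First move $u$ to the end of its piece by a move in the child. Next exchange $u$ with the first qubit of the following piece. This is one step, and a renaming for both children. If $u$ has to pass this whole piece, it changes from the first to the last qubit of the piece. The cyclic list of the child is then unchanged, so nothing needs to be done. We continue in this way across all $t$ boundaries. In the final piece, one more move in the child takes $u$ to its target.
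\end{proof}

It remains to choose the pieces. Fix a constant $\beta\ge32$. We call the store \emph{narrow} if $M\le\beta K$ and \emph{wide} otherwise. In a wide store there are too many pieces to shift through all of them.

\begin{lemma}\label{Lem:level}
There is a constant $c_1\ge3$, depending only on $\beta$, such that the store can be organized to have the following properties for every fixed sequence of operations with spans $\ell_1,\ell_2,\dots$
\begin{enumerate}
\item[(i)] The expected number of its own steps is at most $c_1\omega\sum_t\min\{1,\ell_t/K\}$, where $\omega=1$ for a narrow store and $\omega=\log n$ for a wide store. This includes setting up all children that are created during the sequence.
\item[(ii)] Each operation causes at most four operations in children.
\item[(iii)] An operation of span $\ell\le K$ causes at most two operations in children, each of span at most $\ell$. It causes two with probability at most $c_1\sqrt{\ell/K}$.
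\end{enumerate}
The children and the operations that they receive depend only on the given sequence and on one random number $\theta$ drawn by the store.
\end{lemma}

\begin{proof}
For a narrow store, cut $I$ from the left into intervals of length $K$ and join the remainder to the last one. These are $(i-1)$-intervals. Cut the places into pieces of the same lengths, and rotate this partition by a uniformly random $\theta\in\{0,\dots,M-1\}$. The partition never changes, and every operation is performed by Lemma~\ref{Lem:shift}. A given pair of consecutive places is a boundary with probability at most $1/K$. So a stretch of span $\ell$ contains at most $\min\{\beta,\ell/K\}$ boundaries in expectation. All claims follow.

The rest of the proof concerns a wide store.

\medskip\noindent\emph{The plan.}
We maintain a deterministic \emph{plan}. It partitions the list into \emph{groups} of consecutive places, each of size strictly between $4K$ and $11K$. Each group is cut into planned pieces, whose lengths are powers of two, at most $K$, and nonincreasing along the group. For each power of two $s<K$, the number $\nu_s$ of pieces of length $s$ in a group satisfies $1\le\nu_s\le4$. Thus a group has at most $11$ pieces of each length and $O(\log n)$ pieces in total, and its last piece has length one.

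A \emph{fresh} group has size in $[5K,10K)$ and $\nu_s\in\{2,3\}$ for all $s<K$. Every integer that is at least $5K$ is a sum of such sizes. For each such size $g$, suitable numbers $\nu_s$ are obtained by adding two to the binary digits of $(g-2(K-1))\bmod K$. Initially all groups are fresh.

The store draws $\theta$ uniformly from $\{0,\dots,K-1\}$. The actual pieces are the planned pieces advanced by $\theta$ places. A piece of length $s$ is held by a child on a dyadic interval of length $s$. Initially, such intervals are obtained by allocating $I$ from left to right in order of nonincreasing length.

\medskip\noindent\emph{Short operations and queries.}
An operation of span $\ell\le K$ is performed by Lemma~\ref{Lem:shift}, and the plan keeps its places. Any $K$ consecutive places meet at most two groups. Therefore a given pair of consecutive places is a boundary with probability $O(\log n)/K$, and the expected number of steps is $O(\ell\log n)/K$.

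If the stretch starts at place $a$, then it contains a boundary only if $a-\theta$ is among the last $\ell$ places of its planned piece. This has probability at most
\[
\frac{22}{K}\sum_{s}\min\{\ell,s\}\le\frac{22}{K}\sum_s\sqrt{\ell s}=O\big(\sqrt{\ell/K}\big),
\]
where $s$ ranges over the powers of two up to $K$. This proves (iii). A query of span greater than $K$ takes one step.

\medskip\noindent\emph{Long moves.}
Suppose that a move of span greater than $K$ places qubit $u$ directly after qubit $v$. Let $X$ and $X'$ be the groups of $u$ and $v$, possibly equal. In the new plan, $u$ leaves $X$ and joins $X'$, and all other qubits stay in their groups. The group $X$ loses its last piece, and $X'$ gains a piece of length one at its end.

To carry this out, we first use Lemma~\ref{Lem:shift} to move $u$ forward to the actual last piece of $X$. We then take this one-qubit piece out of the cyclic list, without moving any qubit in $G$. What remains is the old list without $u$. We claim that its pieces are those of the plan without $u$ and without the last piece of $X$, advanced by $\theta$.

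Indeed, number the places such that $X=[0,g)$. The deleted place is $g-1+\theta$. A planned piece that starts at $a<g-1$ still has its actual start at $a+\theta$. A planned piece that starts at $a\ge g$ now has its planned start at $a-1$ and its actual start at $(a-1+\theta)\bmod(M-1)$. This proves the claim.

Applied to the desired final state, with $X'$ in the role of $X$, the same procedure yields the same list of $M-1$ qubits with the same pieces. So we reach the final state by running it backwards: we reinsert the one-qubit piece and move $u$ backwards to its target. Both moves have span less than $12K$. Together they take $O(\log n)$ steps and cause at most four moves in children, which proves (ii).

\medskip\noindent\emph{Repairs.}
After a long move we restore the conditions on the plan. In $X$ and $X'$ we consider $s=1,2,4,\dots,K/2$ in turn. If $\nu_s=5$, we merge the first two pieces of length $s$. If $\nu_s=0$, we halve the last piece of length $2s$. Such a piece exists: for $2s<K$ we have $\nu_{2s}\ge1$, and for $2s=K$ the shorter pieces have total length less than $4K$. Afterwards, a group whose size has reached $4K$ or $11K$ is united with the next group, and the union is recut into fresh groups. We do so by halving all its pieces down to length one and then merging. Each change is applied to the corresponding actual pieces.

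Halving a piece of length $2s$ takes at most $2s$ steps, since we create two children on the halves of its interval. To merge two pieces of length $s$, let $P$ and $P'$ be their intervals, with $P$ to the left of $P'$. Let $J$ be the dyadic interval of length $2s$ that contains $P$. Then $J\subseteq I$, because $I$ starts at a multiple of $2s$ and $J$ ends no later than $P'$. The half $J\setminus P$ is a union of intervals of children. If it differs from $P'$, we exchange the contents of $J\setminus P$ and $P'$ location by location, which translates these children. We then create a new child on $J$. This takes at most $3s$ steps. Consequently, recutting takes $O(K\log n)$ steps.

Consider $t$ long moves in total. They change the numbers $\nu_1$ at most $2t$ times. In a fresh group, and after a repair at length $s$, we have $\nu_s\in\{2,3\}$. So at least two changes of $\nu_s$ precede the next repair at length $s$, and this repair changes $\nu_{2s}$ by one. By induction there are at most $t/s$ repairs at length $s$. The size of a fresh group must change at least $K$ times before it reaches $4K$ or $11K$, so we recut at most $2t/K$ times. All repairs together thus take $O(t\log n)$ steps, which completes the proof of (i).

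No rule for the plan refers to $\theta$, which justifies the probability estimates above. No rule for the pieces or their intervals refers to the random bits of a child, which gives the last claim.
\end{proof}

\subsection{Cost of an operation}\label{Subsec:analysis}

An operation may multiply by four from one level to the next, but the cost of a step decreases by the factor $A=32$. We now make this precise.

\begin{proof}[Proof of Theorem~\ref{Thm:list}]
We use the $h$-store on $[0,n)$, whose initial state determines the initial qubit order. Since $h=O(\log n)$, an operation causes at most $4^h=n^{O(1)}$ operations on each level, and the running time is polynomial.

Call level $i$ \emph{steep} if some $i$-interval is longer than $\beta K_{i-1}$. Put $\omega_i=\log n$ if level $i$ is steep and $\omega_i=1$ otherwise. Define $f_0:=0$ and
\begin{align*}
\mu_i(\ell)&:=\min\big\{4,\ 1+c_1\sqrt{\ell/K_{i-1}}\big\},\\
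f_i(\ell)&:=\mu_i(\ell)f_{i-1}(\ell)+56c_1\omega_iA^i\min\{1,\ell/K_{i-1}\}.
\end{align*}
The function $f_i$ is nondecreasing, is at least $f_{i-1}$, and is constant for $\ell\ge K_{i-1}$.

We claim that on a fixed sequence of operations, an $i$-store and its descendants use at most $\sum_tf_i(\ell_t)$ SWAP gates in expectation. If $M<2K$, this follows directly by induction. Otherwise, condition on the number $\theta$ of the store. Each child then receives a fixed sequence, so the induction hypothesis applies to it. The claim follows by averaging over $\theta$ and using Lemma~\ref{Lem:level}. For $\ell>K_{i-1}$ we use that $f_{i-1}(\ell)$ is the maximum of $f_{i-1}$.

It remains to show that $f_h(\ell)=O(\Lambda R(\ell))$. Let $j$ be the least index with $K_j\ge\ell$, and let $j=h$ if there is none. For $i>j$ we have $K_{i-1}\ge2^{i-1-j}\ell$, so $\prod_{i>j}\mu_i(\ell)=O(1)$. With $\delta_i:=A^i/K_i$, the recursion gives
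\begin{equation}\label{Eq:sum}
f_h(\ell)=O\Big(\sum_{i=1}^{j}\omega_i4^{j-i}A^i+\ell\sum_{i=j+1}^{h}\omega_i\delta_{i-1}\Big).
\end{equation}
If $j\ge1$, then $K_{j-1}<\ell$, and \eqref{Eq:K} gives $A^j\le12A\,R(\ell)$. Hence the first sum is $O(R(\ell)\max_i\omega_i)$. For the second sum we may assume that $j<h$. By \eqref{Eq:K} and Lemma~\ref{Lem:growth},
\begin{equation}\label{Eq:delta}
\ell\,\delta_j\le72R(\ell),\qquad\text{and}\qquad\delta_{i'}\le72\,\delta_i\quad\text{for }i\le i'<h.
\end{equation}

For a general graph we take $\beta=2^{14}$. The levels that are not steep contribute $O(h\ell\delta_j)$ to the second term of \eqref{Eq:sum}. If level $i<h$ is steep, then $2K_i>\beta K_{i-1}$, and so $\delta_i<\delta_{i-1}/256$. By \eqref{Eq:delta}, every later steep level $i'$ satisfies $\delta_{i'-1}\le\delta_{i-1}/2$. The steep levels are thus bounded by a geometric series and contribute $O(\ell\delta_j\log n)$. We obtain $f_h(\ell)=O(R(\ell)\log n)$.

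For a family of dimension $D>1$, \eqref{Eq:K} gives $K_i=\Theta(A^{iD})$, and $n=O(A^{hD})$. We can therefore choose the constant $\beta$ such that no level is steep. Moreover, $\delta_i=\Theta(A^{-(D-1)i})$, so the second term of \eqref{Eq:sum} is $O(\ell\delta_j)$. We obtain $f_h(\ell)=O(R(\ell))$.
\end{proof}

\section{Approximation algorithm for the NNCP}\label{Sec:alg}

In this section we round a solution of \eqref{Prob:SLP} to a sequence of list operations. The rounding needs no symmetry, which enters only through the bounds of Section~\ref{Sec:LP}. As in the work on the path~\cite{BE,DMLA}, we divide the circuit into phases to make the ratio independent of $m$. The procedure is summarized in Algorithm~\ref{Alg:main}.

\begin{algorithm}[ht]
\small
\caption{Approximation algorithm for the NNCP}\label{Alg:main}
\begin{algorithmic}[1]
\State Compute $R$ and an optimal solution $x$ of \eqref{Prob:SLP}.
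\State Cut $C$ into phases of $n^2$ consecutive gates, where the last phase may be shorter.
\For{each phase}
\State Sample an ultrametric $z\ge x$ on the segments present in the phase by Theorem~\ref{Thm:FRT}.
\State Order these segments linearly such that every $z$-ball is an interval.
\State List the qubits in the order of their current segments, and close the list to a cycle.
\State Replace each gate $\{u,v\}$ by a query on $u$ and $v$, a move of $u$ and a move of $v$.
\State Realize these operations on $G$ by Theorem~\ref{Thm:list}.
\EndFor
\State Connect consecutive phases by SWAP gates.
\end{algorithmic}
\end{algorithm}

The two moves take $u$ and $v$ to the positions of $u^+$ and $v^+$ in the linear order. All stretches are taken within the linear order, and a move that passes no qubit is omitted.

\begin{theorem}\label{Thm:round}
For every connected $G$, Algorithm~\ref{Alg:main} runs in polynomial time and returns a realization of $\Gamma$ of expected size $O(\Lambda\log n)\LP(\Gamma,G)$, with $\Lambda$ as in Theorem~\ref{Thm:list}.
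\end{theorem}

\begin{proof}
The linear order exists because $z$-balls are disjoint or nested. The three operations for a gate $g^k=\{u,v\}$ correspond to its three links. Consider one of them, with link $e$ and span $\ell$. For the query and for the move of $u$, let $w=u^-$ and $k'=k-1$. For the move of $v$, let $w=v^+$ and $k'=k$. In each case $w\in e\cap W_{k'}$, and the closed interval between the two segments of $e$ contains $\ell$ segments of $W_{k'}\setminus\{w\}$.

This interval lies in the $z$-ball of radius $z(e)$ around $w$. Since $x\le z$, the constraints of \eqref{Prob:SLP} and Lemma~\ref{Lem:growth} give
\[
\ell\,z(e)\ge\sum_{j=1}^{\ell}R(j)\ge\frac{\ell R(\ell)}{12},
\]
that is, $R(\ell)\le12z(e)$. A phase has at most $n+2n^2$ segments, so $\mathbb E\,z(e)=O(\log n)\,x(e)$. We apply Theorem~\ref{Thm:list} conditionally on $z$ and sum over the phases. The expected number of SWAP gates within the phases is $O(\Lambda\log n)\sum_{e\in F}x(e)$.

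Any qubit order can be turned into any other by at most $n^2$ SWAP gates, by repeatedly bringing the correct qubit to a leaf of a spanning tree and discarding that leaf. Connecting the phases therefore takes at most $m$ SWAP gates. Finally, $m\le\LP(\Gamma,G)$, because every link has length at least one.
\end{proof}

Combining Theorem~\ref{Thm:round} with Theorems~\ref{Thm:relax} and~\ref{Thm:reorder} and Lemma~\ref{Lem:growth}(ii), we obtain our main result.

\begin{theorem}\label{Thm:main}
Algorithm~\ref{Alg:main} always returns a realization of $\Gamma$ on the connected graph $G$.
\begin{enumerate}
\item[(i)] Its expected size is $O(\kappa\log^2n)\OPT(\Gamma,G)$, and also $O(\kappa\log^3n)\OPT^*(\Gamma,G)$. Here $\kappa$ is at most the number of vertex orbits of $\Aut(G)$, and the implicit constants are absolute.
\item[(ii)] On every family of dimension $D>1$, its expected size is $O(\log n)\OPT(\Gamma,G)$, and also $O(\log^2n)\OPT^*(\Gamma,G)$.
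\end{enumerate}
\end{theorem}

Observe that the algorithm does not compute $\Aut(G)$ or its orbits.

\section{Special coupling graphs}\label{Sec:special}

Table~\ref{Tab:summary} lists the ratios that follow from Theorem~\ref{Thm:main} for several architectures. The first two rows satisfy Definition~\ref{Def:dim}. In an $a\times b$ grid, a ball of radius $\rho$ has at most $\min\{a,2\rho+1\}\cdot\min\{b,2\rho+1\}$ locations, and every ball of radius $4\rho$ has at least that many. Hence $\kappa\le4$ for these grids. The trivial ratio remains better on graphs of very small diameter, such as hypercubes, and the ratio of~\cite{BE} is better on paths.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Architecture}&$\kappa$&\textbf{Trivial ratio}&\textbf{Theorem~\ref{Thm:main}}\\
\midrule
Square grid, square torus, square heavy-hex patch&$O(1)$&$O(\sqrt n)$&$O(\log n)$\\
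Cubic grid or torus of fixed dimension $D\ge3$&$O(1)$&$O(n^{1/D})$&$O(\log n)$\\
Rectangular $a\times b$ grid&$\le4$&$a+b$&$O(\log^2n)$\\
Vertex-transitive graph&$1$&$\diam(G)$&$O(\log^2n)$\\
Graph with $q$ vertex orbits&$\le q$&$\diam(G)$&$O(q\log^2n)$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for the size of a realization, relative to $\OPT$.\label{Tab:summary}}
\end{table}

The two results below use the same test circuit. For $s\ge2$, let $\Gamma_s$ have the qubits $\mathbb Z_s$ and one gate $\{a,a+2^t\}$ for each $a\in\mathbb Z_s$ and $0\le t<\lceil\log s\rceil$, in any order.

\begin{lemma}\label{Lem:test}
Consider a realization of a circuit that contains the gates of $\Gamma_s$, and let $d_0$ be the distance between qubits in its initial order. Its size is at least
\[
\frac1{4s\lceil\log s\rceil}\sum_{a,b\in\mathbb Z_s}d_0(a,b).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the sum of $d_0$ over the gates of $\Gamma_s$. Writing $c\in\{0,\dots,s-1\}$ in binary and using the triangle inequality, we get $\sum_ad_0(a,a+c)\le Y$. Thus $\sum_{a,b}d_0(a,b)\le sY$. If qubit $a$ takes part in $\sigma_a$ SWAP gates, then $d_0(a,b)\le1+\sigma_a+\sigma_b$ for each gate $\{a,b\}$. Each qubit lies in $2\lceil\log s\rceil$ gates of $\Gamma_s$, and each SWAP gate involves two qubits. So $Y$ is at most $4\lceil\log s\rceil$ times the size.
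\end{proof}

\subsection{Vertex-transitive graphs}

Since \eqref{Prob:SLP} depends only on $R$, our bounds allow us to compare architectures. In particular, two vertex-transitive graphs of the same order and growth have the same optimal size on every circuit, up to a factor $O(\log^2 n)$.

\begin{theorem}\label{Thm:compare}
Let $G$ and $G'$ be connected vertex-transitive graphs on $n$ vertices, with functions $R$ and $R'$, and let $\gamma:=\max_{1\le j<n}R(j)/R'(j)$. Then
\[
\Omega\Big(\frac{\gamma}{\log^2n}\Big)\le\sup_\Gamma\frac{\OPT(\Gamma,G)}{\OPT(\Gamma,G')}\le O(\gamma\log^2n).
\]
\end{theorem}

\begin{proof}
We have $\gamma\ge1$. Multiplying a feasible solution of \eqref{Prob:SLP} for $G'$ by $\gamma$ gives one for $G$. The upper bound now follows from Theorems~\ref{Thm:relax} and~\ref{Thm:round}.

For the lower bound, let $j$ attain $\gamma$, and let $\Gamma$ be $\Gamma_s$ with $s=j+1$, padded with idle qubits. Since $r=R$, every qubit order on $G$ satisfies $\sum_{a,b}d_0(a,b)\ge s\sum_{t=1}^jR(t)\ge sjR(j)/12$. Lemma~\ref{Lem:test} gives $\OPT(\Gamma,G)\ge jR(j)/(48\lceil\log s\rceil)$. On $G'$, place the $s$ qubits in a ball of radius $R'(j)$ and apply each gate by moving one qubit along a shortest path and back. This gives $\OPT(\Gamma,G')\le4s\lceil\log s\rceil R'(j)$.
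\end{proof}

\subsection{Graphs with many orbits}

We now show that the factor $q$ is essentially necessary. The reduction is from 3-Partition, following the idea of Queyranne~\cite{Queyranne} for the static metric quadratic assignment problem. Lemma~\ref{Lem:test} ensures that moving the qubits does not close the gap.

\begin{theorem}\label{Thm:hard}
Let $0<\varepsilon<\alpha\le1$. It is $\mathcal{NP}$-hard to approximate $\OPT(\Gamma,G)$ within a factor $n^{\alpha-\varepsilon}$, even on connected graphs with at most $n^\alpha$ vertex orbits and at least $(n!)^{1-\varepsilon}$ automorphisms.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_{3k}$ be positive integers with sum $N=kT$, given in unary, where $k\ge2$. It is $\mathcal{NP}$-complete to decide whether they can be divided over $k$ bins with sum at most $T$ each~\cite{GJ}. We may assume that $N$ is large. Let $t$ be a sufficiently large integer, depending only on $\alpha$ and $\varepsilon$, and put $U:=N^t$ and $p:=N^{\lfloor\alpha t\rfloor-3}$. Then $U\ge12k^2p$.

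The graph $G$ has a hub and $k$ cliques of $UT$ vertices each. For each clique, a path with $p$ new vertices leaves the hub, and its last vertex is adjacent to the whole clique. There are $kp+1\le U/(6k)$ locations outside the cliques, so $UN\le n\le U(N+1)$. Different cliques are at distance more than $2p$. The graph has at most $p+2\le n^\alpha$ orbits. Since $T\ge3$ and $n\le N^{t+2}$,
\[
\log|\Aut(G)|\ge k\log\big((UT)!\big)\ge UN\log U\ge\frac{N}{N+1}\cdot\frac{t}{t+2}\,n\log n\ge(1-\varepsilon)\log(n!).
\]
The circuit $\Gamma$ consists of disjoint copies of $\Gamma_{Ua_1},\dots,\Gamma_{Ua_{3k}}$ and $kp+1$ idle qubits. Put $\lambda:=\lceil\log n\rceil$. If the numbers can be divided over the bins, then each copy can be placed inside a clique, and $\OPT(\Gamma,G)=m\le UN\lambda$.

Now suppose that they cannot, and consider any initial qubit order. We claim that some copy has, for every clique, at least $U/(3k)$ qubits outside that clique. Otherwise, assign each copy to a clique that misses fewer than $U/(3k)$ of its qubits. The copies assigned to one clique then have fewer than $UT+U$ qubits in total. Their numbers $a_i$ sum to at most $T$, which is a contradiction.

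Let this copy have $s\ge U$ qubits. At least $s/2$ of them lie in cliques. For each of those, at least $U/(6k)$ qubits of the copy lie in other cliques. Hence $\sum_{a,b}d_0(a,b)\ge sUp/(6k)$, and Lemma~\ref{Lem:test} gives $\OPT(\Gamma,G)\ge Up/(24k\lambda)$. The bounds in the two cases differ by a factor of at least
\[
\frac{p}{24kN\lambda^2}\ge\frac{N^{\alpha t-6}}{24\lambda^2}>N^{(t+2)(\alpha-\varepsilon)}\ge n^{\alpha-\varepsilon},
\]
provided that $\varepsilon t\ge9$ and $N$ is large. The construction takes polynomial time.
\end{proof}

Consequently, for no $\eta>0$ is there a polynomial time algorithm with ratio $q^{1-\eta}(\log n)^{O(1)}$, unless $\mathcal P=\mathcal{NP}$. For randomized algorithms the same holds unless $\mathcal{RP}=\mathcal{NP}$.

\section{Conclusions}

We have studied how much symmetry a coupling graph needs for near-optimal circuits to be computable in polynomial time. The exact method of~\cite{MGS} requires an automorphism group of polynomial index. For approximating the two-qubit gate count, a small number of orbits suffices, see Theorem~\ref{Thm:main}. Theorem~\ref{Thm:hard} shows that the dependence on this number is essentially optimal.

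The proof separates two roles of the coupling graph. Symmetry makes the relaxation~\eqref{Prob:SLP} a valid lower bound up to the factor $6\kappa$, because no region of the graph is much denser than the others. Connectivity alone allows the relaxation to be rounded, by Theorem~\ref{Thm:list}. It follows that on vertex-transitive graphs the optimal size of a circuit depends, up to polylogarithmic factors, only on the sizes of the balls. Reordering gates on disjoint qubits gains at most a factor $O(\log^3n)$ on these graphs.

We have not optimized the constants or tested the algorithm numerically. It would be interesting to know whether the ratio $O(\log n)$ holds on all vertex-transitive graphs, and whether the additional logarithm against reordered circuits can be removed.

\end{document}
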